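# Linear Structural Causal Models with Latent Selection: Universality and Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a Structural Causal Model (SCM) on a latent selection event merges exogenous variables. The resulting bidirected edges do not record whether a dependence came from selection or from a common cause. We ask whether the observed distribution records it when the model is linear. Cycles and latent variables are allowed, and neither the noise nor the selection mechanism is parametric.

Without a shape restriction on the noise, one latent common cause and one linear selection variable, with fixed coefficients, generate *exactly* every positive continuous density with mild decay. No causal coefficient is then identifiable.

If noise densities and selection probabilities are log-concave, the situation reverses. For topologically generic noise, one distribution of as few as two observed variables determines the minimal number of latent sources and the minimal number of selection variables. It also determines the coefficients of the minimal model, up to order, scale and finitely many explicit exchanges. Competing models may have any size and need not be generic. Both numbers can be estimated consistently. We deduce a rank criterion for when selection cannot be explained by any finite number of linear common causes.

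## 1 Introduction

Chen, Zoeter and Mooij (2024) base their theory of latent selection on a conditioning operation. It turns an SCM with a selection mechanism (an s-SCM) into an ordinary SCM by merging the exogenous variables that selection makes dependent. They show that the operation preserves linearity, and suggest using it to interpret linear non-Gaussian causal discovery on selected data.

In a linear model the merged variable has a special form: its law is a product law reweighted along a few linear scores. This article studies whether that form can be read off the data.

### 1.1 Motivation

Without selection, the observed variables of a linear SCM satisfy $X_O=AE$ with independent $E_i$. If these are non-Gaussian and no two columns of $A$ are parallel, the law of $X_O$ determines $A$ up to order and scale (Kagan et al., 1973; Eriksson and Koivunen, 2004). Linear non-Gaussian causal discovery rests on this theorem (Shimizu et al., 2006; Hoyer et al., 2008).

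The proof factorizes the characteristic function, which selection prevents. With selection but no latent variables one can factorize the density instead. With both, neither factorization is available.

**Motivating questions.**

- **Q1.** Do linearity and independence still constrain the observed law under latent confounding and latent selection? (Theorem 3.1)
- **Q2.** Is there a nonparametric class of noise in which the observed law reveals both mechanisms? (Theorems 3.3 and 3.8)
- **Q3.** Which dependencies created by conditioning cannot be attributed to common causes? (Corollary 4.1)

**A motivating example.** The following four models all have the conditioned, marginalized graph $X_1\leftrightarrow X_2$. The last column counts latent sources and selection variables.

| | $X_1$ | $X_2$ | selection on | $(k,m)$ |
|---|---|---|---|---|
| (a) | $U+E_1$ | $U+E_2$ | nothing | $(1,0)$ |
| (b) | $E_1$ | $E_2$ | $X_1+X_2$ | $(0,1)$ |
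| (c) | $U_1+E_1$ | $U_2+E_2$ | $U_1+U_2$ | $(2,1)$ |
| (d) | $U+E_1$ | $U+E_2$ | $U+\sqrt2E_1+\sqrt3E_2$ | $(1,1)$ |

With unrestricted noise, model (d) reproduces every positive log-concave density on $\mathbb R^2$. Within the log-concave class, generic laws from the four models can be told apart. For instance, a generic law from (c) needs two latent sources however many selection variables are used, and one selection variable however many latent sources are used.

### 1.2 Our contribution

1. **Universality.** Suppose no noise variable is a linear function of the observed variables. Then, for almost every linear score, selection on that single score generates every positive continuous density that is $O(|x|^{-d-\varepsilon})$.
2. **Rigidity.** For generic log-concave noise and selection, latent sources and selection variables cannot be traded against each other. The smallest explanation is unique up to exchanging noise variables with scores. No assumption on the graph or faithfulness assumption on the coefficients is needed.
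3. **Learning.** The two minimal numbers can be estimated consistently from one selected sample.

### 1.3 Connections to related work

Dai et al. (2026) characterize distributional equivalence of linear non-Gaussian models with latent variables and cycles, without selection. Dai et al. (2025) study linear selection mechanisms like ours, for Gaussian noise. They derive rank constraints and ask when selection can be distinguished from latent variables. These are the closest works.

Zhang et al. (2016) treat outcome-dependent selection for two variables, and Qiu et al. (2026) learn the structure among observed variables under hard selection. Selection has been separated from confounding using experiments (Carey et al., 2025) or mechanism shifts (Nanavati et al., 2026). We use one observational law. Log-concave sources were studied by Samworth and Yuan (2012) for square mixing matrices without selection. Topological genericity in causal inference appears in Ibeling and Icard (2021).

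Several ideas in the proofs are borrowed.

- Theorem 3.1 encodes several variables in one and corrects errors successively, in the spirit of Kolmogorov (1957).
- The space $\Lambda$ and identity (1) below come from monotone network theory (Minty, 1960), where (1) is Tellegen's theorem. Johnson (2012) recovers nonlinear conductances on known planar networks.
- The bound in Step 1 of Appendix A.3 is a version of the boundedness of scaled projections (Stewart, 1989).
- Removing ridge functions by directional derivatives goes back to the Darmois–Skitovich theorem.

### 1.4 Outline

Section 2 fixes notation. Section 3 states the main results and some caveats. Section 4 gives applications, and Section 5 concludes. Proofs are in Appendix A.

## 2 Preliminaries and notation

### 2.1 Linear SCMs with selection

**Definition 2.1 (Linear s-SCM).** Let $X_V=BX_V+\Gamma E$, where $I-B$ is invertible and $E_1,\dots,E_n$ are independent real variables with densities $f_i$. We observe $d\ge2$ variables $X_O=AE$, where $A$ has rank $d$.

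There are $m$ selection variables. The $s$-th has a linear *score* $\sigma_s\cdot E$ and retains a unit with probability $w_s(\sigma_s\cdot E)$, independently of the others given $E$. A unit is observed if all $m$ retain it, which is assumed to have positive probability. We call $k=n-d$ the number of *latent sources*.

Truncation $X_s\in\mathcal S_s$ is the case $w_s=\mathbb 1_{\mathcal S_s}$. The *observed law* has density
$$p(x)\propto\int_{Ae=x}\prod_{i=1}^n f_i(e_i)\prod_{s=1}^m w_s(\sigma_s\cdot e)\,de .$$

A function is *log-concave* if it equals $e^{-\varphi}$ with $\varphi$ convex and lower semicontinuous, possibly taking the value $+\infty$. This covers Gaussian, uniform, Laplace and logistic noise, and interval, probit and logit selection.

### 2.2 Structures and their reduction

**Definition 2.2 (Structure).** A *structure* $\mathcal C=(\mathcal E,\pi,\ell_1,\dots,\ell_N)$ consists of a finite-dimensional real vector space $\mathcal E$, a linear surjection $\pi:\mathcal E\to\mathbb R^d$, and linear forms $\ell_i$ spanning $\mathcal E^*$. Its *indices* are
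$$k=\dim\mathcal E-d,\qquad m=N-\dim\mathcal E .$$
Two structures are *isomorphic* if a linear bijection matches their surjections, and matches their forms up to order and nonzero scalars. A law is *represented on* $\mathcal C$ if it is the image under $\pi$ of a probability density $\prod_i g_i(\ell_i(e))$ with log-concave $g_i$.

The structure of a linear s-SCM has $\mathcal E=\mathbb R^n$ and $\pi=A$. Its forms are the $n$ coordinates and the $m$ scores. Any $n$ independent forms among these can serve as coordinates, and we call the resulting coefficients a *pivot* of $(A,\sigma)$. Two linear s-SCMs have isomorphic structures exactly when they are pivots of each other, up to order and scale.

For example, $X_2=\beta X_1+E_2$ with selection on $X_2$ has a pivot in which independent $X_1,X_2$ are selected on $X_2-\beta X_1$.

**Definition 2.3 (Reduction).** Let $\mathcal X\subseteq\mathcal E^*$ be spanned by the components of $\pi$. For $J\subseteq\{1,\dots,N\}$ put
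$$D_J=\operatorname{span}\ell_J\cap(\mathcal X+\operatorname{span}\ell_{J^c}).$$
The structure is *reduced* if $\dim D_J\ge\min(|J|,2)$ for all $J$.

If $J$ violates this, replace the forms $\ell_J$ by a basis of $D_J$, and replace $\mathcal E$ by the quotient whose dual is $\mathcal X+\operatorname{span}\ell_{J^c}$. This gives a structure with fewer forms. Repeating the step ends in a reduced structure, called a *reduction*.

Integrating the factors in $J$ along the kernel of the quotient leaves a function of $D_J$ alone, which is log-concave (Prékopa, 1973). So a law represented on a structure is also represented on its reduction. Without selection, reduction deletes zero columns of $A$ and merges parallel ones.

## 3 Theory

### 3.1 Unrestricted noise

**Theorem 3.1 (Main result I: Universality).** *Let $A\in\mathbb R^{d\times n}$ have rank $d$, and let $\sigma\in\mathbb R^n$. Suppose that $\sigma_1v_1,\dots,\sigma_nv_n$ are linearly independent over $\mathbb Q$ for some $v\in\ker A$. Let $p$ be any continuous, strictly positive density on $\mathbb R^d$ with $p(x)=O(|x|^{-d-\varepsilon})$ for some $\varepsilon>0$.*

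*Then there are independent $E_1,\dots,E_n$ with $C^\infty$ densities, and a locally finite union of intervals $\mathcal S$, such that the law of $AE$ given $\sigma\cdot E\in\mathcal S$ has density $p$.*

If no $E_i$ is a linear function of $AE$, then $\ker A$ contains a vector without zero coordinates. The hypothesis then holds for Lebesgue-almost every $\sigma$.

Consider $X=BX+\mathbf 1U+E$, with one latent common cause $U$. The kernel of its mixing matrix contains $(1,-1,\dots,-1)$ for every $B$. Hence *every* $B$ with $I-B$ invertible is compatible with *every* density in the theorem.

This answers Q1. The conditioning operation merges all the noise of such a model into one variable. Remembering that its law is a linearly truncated product excludes none of these densities.

### 3.2 Log-concave noise

Write $f_i\propto e^{-\varphi_i}$, where $\varphi_i:\mathbb R\to\mathbb R$ is convex and tends to $\infty$ at both ends. Write $w_s=e^{-\varphi_{n+s}}$, where $\varphi_{n+s}:\mathbb R\to[0,\infty)$ is convex. Under locally uniform convergence, these tuples $\varphi$ form an open subset of a complete metric space.

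**Definition 3.2 (Rich tuples).** A tuple $\psi$ of convex functions $\mathbb R\to[0,\infty)$ is *normalized* if every $\psi_i(0)=0$. For any function $F$ put $F^R(z)=R^{-2}F(Rz)$. The tuple $\varphi$ is *rich* if every normalized $\psi$ is the locally uniform limit of $\varphi^R$ along some sequence $R\to\infty$.

**Theorem 3.3 (Main result II: Rigidity).** *The rich tuples form a dense $G_\delta$ set. Let $\mathrm P$ be the observed law of a linear s-SCM with arbitrary coefficients and rich $\varphi$. Let $\mathcal C_0$ be a reduction of its structure, with indices $(k_0,m_0)$. If $\mathrm P$ is represented on any structure $\mathcal C'$, with indices $(k',m')$, then:*

1. *$k'\ge k_0$ and $m'\ge m_0$;*
2. *if both are equalities, $\mathcal C'$ is isomorphic to $\mathcal C_0$.*

Since $\mathrm P$ is represented on $\mathcal C_0$, it determines $\mathcal C_0$. In particular, reductions are unique up to isomorphism, and two reduced structures represent the same set of laws only if they are isomorphic.

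The ambiguity by pivots cannot be removed in this class. All factors of a rich tuple are bounded and integrable, so after scaling each can serve as a density or as a selection probability.

The proof has three steps. The first passes from laws to convex programs. Define the *value function*
$$\Psi_{\mathcal C,\psi}(x)=\inf\Big\{\sum_i\psi_i(\ell_i(e)):\pi e=x\Big\}.$$
Call a tuple *regular* if its members are $C^1$ and strongly convex. Let $\mathcal V(\mathcal C')$ be the closure of the value functions of regular tuples on $\mathcal C'$. The closure is taken among finite convex functions, for which pointwise and locally uniform convergence agree. We say that $\mathcal C'$ *covers* $\mathcal C$ if $\Psi_{\mathcal C,\psi}\in\mathcal V(\mathcal C')$ for every normalized $\psi$.

**Proposition 3.4 (From laws to value functions).** *In the setting of Theorem 3.3, $\mathcal C'$ covers $\mathcal C_0$.*

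The second step linearizes the optimality conditions. Let
$$\Lambda=\Big\{y=(x,\xi,t,c):\ (x,t)=(\pi e,\ell(e))\text{ for some }e,\quad \sum_ic_i\ell_i=\xi\cdot\pi\Big\},$$
and write $y_i=(t_i,c_i)$. This space has dimension $N+d$, and
$$\xi\cdot\tilde x=c\cdot\tilde t\qquad\text{for all }y,\tilde y\in\Lambda.\tag{1}$$

For $r\in(0,\infty)^N$ put $h_i=c_i-r_it_i$. If $x=0$ and $h=0$, then (1) gives $\sum r_it_i^2=0$, so $y=0$. Thus $(x,h)$ are coordinates on $\Lambda$, and we can write
$$y=T_rx+\sum_ih_iz_i,\qquad t_i(T_rx)=\eta_i(r)\cdot x .$$
Primes denote the corresponding objects for $\mathcal C'$.

**Definition 3.5 (Simulation).** A *simulation at $r$* is a linear map $\Theta:\Lambda\to\Lambda'$ that preserves $x$ and $\xi$ and has the following form. The forms of $\mathcal C'$ are divided into sets $J_0,J_1,\dots,J_N$, and
$$(\Theta y)_j\in\mathbb R\tau_j\quad(j\in J_0),\qquad (\Theta y)_j=t_i\tau_j+h_i\kappa_j\quad(j\in J_i,\ i\ge1).$$
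Here $\kappa_j$ and $\tau_j=(\alpha_j,\beta_j)$ are fixed vectors in $\mathbb R^2$, with $\alpha_j\beta_j\ge0$.

**Proposition 3.6 (From value functions to simulations).** *If $\mathcal C$ is reduced and $\mathcal C'$ covers it, there is a simulation at some $r$ for which all $\eta_i(r)\ne0$.*

This is the main difficulty, because the competing model may contain many irregular factors that cancel each other. We give $\psi$ small zigzags at many scales and find a scale at which the competitor is not much more irregular than $\psi$.

**Proposition 3.7 (From simulations to structures).** *If such a simulation exists, then $k'\ge k$ and $m'\ge m$. If both are equalities, $\mathcal C'$ is isomorphic to $\mathcal C$.*

### 3.3 Learning the indices

Let $\mathcal D(k,m)$ be the set of laws represented on some structure with indices $(k,m)$. Let $\mathrm P_T$ be the empirical law of $T$ independent observations, and let dist be the supremum distance between distribution functions.

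**Theorem 3.8 (Main result III: Consistency).** *Each $\mathcal D(k,m)$ is weakly closed among laws with a density. Let $(\hat k,\hat m)$ minimize $k+m$ subject to $\operatorname{dist}(\mathrm P_T,\mathcal D(k,m))\le T^{-1/4}$. In the setting of Theorem 3.3, almost surely $(\hat k,\hat m)=(k_0,m_0)$ for all large $T$.*

### 3.4 Caveats on modeling interpretation

The noise in Theorem 3.1 oscillates strongly, and $\mathcal S$ has infinitely many components. The theorem shows that smoothness and independence cannot justify a causal conclusion. It does not suggest that such mechanisms are common.

Genericity in Theorem 3.3 is topological, and richness concerns remote tails. The theorem does not certify a given parametric family as the true noise, and Theorem 3.8 gives no rate. Some exceptions are unavoidable, since Gaussian factors give a Gaussian law.

Competing models may use one-sided thresholds, whereas a rich $w_s$ decays on both sides. The next remark covers thresholds in the true model.

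**Remark 3.9 (Monotone selection).** Suppose the true structure is reduced, and some $r,x$ satisfy $\eta_{n+s}(r)\cdot x<0$ for every score $s$. The latter is automatic when $m=1$. Then conclusions 1 and 2 of Theorem 3.3 also hold on a dense $G_\delta$ subset of the tuples with nondecreasing $w_s$.

## 4 Applications

### 4.1 Selection or common cause

Link two noise variables if both occur in the same score, and call the connected components *blocks*. The conditioning operation merges exogenous variables only within blocks.

**Corollary 4.1.** *Let $\varphi$ be rich. The observed law arises from a linear SCM without selection if and only if, for every block, the corresponding columns of $A$ have rank at most one. The model without selection may have cycles and any finite number of independent real sources, with arbitrary laws.*

This answers Q3. In example (c), the block $\{U_1,U_2\}$ has rank two. The selection variable has no observed ancestor, so the conditioned SCM predicts every experiment on $X_1,X_2$ correctly. Even so, no finite collection of independent linear common causes explains the observational law.

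### 4.2 Causal effects in the unselected population

Suppose an observed $X_a$ has a noise variable $E_i$ that enters no other structural equation, and $A_{ai}\ne0$. The total effects of $X_a$ on $X_O$ in the unselected population are then $A_{\cdot i}/A_{ai}$.

Call a line $\mathbb R\,\pi e\ne0$ *principal* if the forms vanishing at $e$ span a hyperplane of $\mathcal E^*$. A structure has finitely many principal lines.

**Corollary 4.2.** *For rich $\varphi$, the observed law determines the principal lines of $\mathcal C_0$, and one of them contains $A_{\cdot i}$. Hence the total effects of $X_a$ belong to a finite list determined by the selected observational law.*

A finite list is also what one obtains with latent variables and no selection (Hoyer et al., 2008).

## 5 Discussion

For linear models, what the conditioning operation conceals depends on the shape of the noise. With unrestricted noise, one selection variable can already make the merged block as flexible as an arbitrary latent variable. With generic log-concave noise, the reduced structure inside the block is determined by the data.

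Three questions remain open. We do not know whether every non-minimal explanation contains $\mathcal C_0$ as a minor, in the matroid sense. We have not described the exceptional log-concave tuples. Finally, the estimator in Theorem 3.8 is not an efficient algorithm.

## Appendix A Proofs

### A.1 Proof of Theorem 3.1

For nonnegative $f=(f_1,\dots,f_n)$ and $w$, let $T(f,w)$ be the density of the image under $A$ of the measure $\prod_if_i(e_i)\,w(\sigma\cdot e)\,de$. Let $B_R$ be the closed ball of radius $R$ in $\mathbb R^d$.

**Lemma A.1.** *There is $C=C(A)$ with the following property. Let $g\ge0$ be continuous and supported in $B_R$, and let $\delta>0$. There are smooth $f_i\ge0$ supported in $[-CR,CR]$, and a finite union of intervals $\mathcal S$, such that $T(f,\mathbb 1_{\mathcal S})$ is continuous and*
$$\|T(f,\mathbb 1_{\mathcal S})-g\|_\infty<\delta,\qquad \int f_i\le C\,(R^d\|g\|_\infty)^{1/n}.$$

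*Proof.* The case $g=0$ is trivial. By dilating and scaling the $f_i$, we may assume $R=\|g\|_\infty=1$.

Choose a smooth $G:\mathbb R\to[0,1]$, supported in some $[-L/4,L/4]$, such that $q=T((G,\dots,G),1)\ge1$ on $B_1$. This is possible because $\ker A\ne0$. Put $H(e)=g(Ae)/q(Ae)$, read as zero where $g(Ae)=0$. Choose a continuous $W:\mathbb R^n/\mathbb Z^n\to[0,1]$ with $W(e/L)=H(e)$ on $[-L/4,L/4]^n$.

Choose $\omega\in\mathbb R^n$ such that the $n^2$ numbers $\sigma_iv_i\omega_j$ are independent over $\mathbb Q$. Let $K$ be a smooth probability density on $\mathbb R^n/\mathbb Z^n$ supported within distance $\rho$ of $0$. With $u_i$ the $i$-th unit vector, put
$$f_i^\lambda(t)=G(t)\,K(\lambda\sigma_it\,\omega-tu_i/L),\qquad w^\lambda(s)=W(\lambda s\,\omega).$$
Where $\prod_if^\lambda_i(e_i)\ne0$, adding the arguments of $K$ shows that $\lambda(\sigma\cdot e)\omega$ lies within $n\rho$ of $e/L$ on the torus. So the score encodes all of $e$, and $|w^\lambda(\sigma\cdot e)-H(e)|$ is uniformly small there when $\rho$ is small.

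Expand each $K$ in its absolutely convergent Fourier series. Every nonconstant term of the product is a fixed continuous function times $\exp(2\pi\mathrm i\lambda\,\beta\cdot e)$, with $\beta\cdot v\ne0$. By the Riemann–Lebesgue lemma, its integral over $\{Ae=x\}$ against a compactly supported continuous function tends to zero. The convergence is uniform in $x$, because the restrictions of such a function to the fibres form a compact subset of $L^1(\ker A)$.

Hence, as $\lambda\to\infty$, we have $T(f^\lambda,1)\to q$ uniformly, and the image density of $H\prod_if_i^\lambda$ tends uniformly to $g$. Likewise $\int f_i^\lambda\to\int G$. For small $\rho$ and large $\lambda$, therefore, $\|T(f^\lambda,w^\lambda)-g\|_\infty<\delta$ and $\int f_i^\lambda\le L$.

Finally, $\sigma\cdot v\ne0$, so $(A,\sigma)$ has rank $d+1$. Thus $T(f^\lambda,w)(x)=\int\kappa(x,s)w(s)\,ds$ for a continuous, compactly supported $\kappa$. Approximate $w^\lambda$ weak-$*$ by indicators of finite unions of intervals. The resulting functions of $x$ are continuous and converge uniformly. ∎

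*Successive correction.* Choose $\tau_j=C_1 2^{-j(d+\varepsilon)}$ such that $p\le\tau_0$ everywhere and $p\le\tau_j$ outside $B_{2^j}$. We construct $p_j=T(f^{(j)},\mathbb 1_{\mathcal S_j})$ so that the residuals $q_j=p-p_1-\dots-p_j$ satisfy $0<q_j\le2\tau_j$.

Given $q_{j-1}$, apply Lemma A.1 to $g=(q_{j-1}-\tau_j)_+$ with $R=2^j$. Both $g$ and $p_j$ vanish outside a compact set that does not depend on $\delta$. Take $\delta$ below the minimum of $q_{j-1}-g=\min(q_{j-1},\tau_j)$ on that set. Then $0<q_j\le2\tau_j$.

It follows that $p=\sum_jp_j$ and $\int f_i^{(j)}=O(2^{-j\varepsilon/n})$. Discarding unattained scores, we may assume $\mathcal S_j\subseteq[-C_22^j,C_22^j]$.

*Assembly.* For a large constant $b$, put
$$f_i(t)=\sum_{j\ge1}f_i^{(j)}(t-b^jv_i),\qquad \mathcal S=\bigcup_{j\ge1}\big(\mathcal S_j+b^j\sigma\cdot v\big).$$
The sums and the union are locally finite, so each $f_i$ is smooth. It is also integrable.

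Consider a term of $\prod_if_i(e_i)$ with indices $(j_1,\dots,j_n)$. Let $j$ be the largest index, attained on the set $I$. On the support of this term the score is
$$b^j\big(s_I+O(1/b)\big),\qquad s_I=\sum_{i\in I}\sigma_iv_i .$$
The $j'$-th part of $\mathcal S$ lies at $b^{j'}(\sigma\cdot v+O(1/b))$. The numbers $s_I$ are nonzero and distinct. So, for large $b$, the two sets meet only if $j_1=\dots=j_n=j'$.

A shift by $b^jv$ does not change $Ae$. Hence $T(f,\mathbb 1_{\mathcal S})=\sum_jp_j=p$. Normalizing the $f_i$ finishes the proof. ∎

### A.2 Genericity and proof of Proposition 3.4

*Rich tuples are generic.* Fix a metric for locally uniform convergence. For normalized $\psi$ and an integer $j$, consider the set of $\varphi$ such that $\varphi^R$ is at distance less than $1/j$ from $\psi$ for some $R>j$. This set is open.

To see that it is dense, keep a given $\varphi_i$ on a large interval $[-a,a]$ and continue it by tangent lines. For a selection factor, also take the maximum with $0$. Then add the convex function
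$$R^2\psi_i\big(\operatorname{sgn}(t)(|t|-a)_+/R\big),$$
which vanishes on $[-a,a]$. The rescaling of the result by $R$ tends to $\psi_i$ as $R\to\infty$.

Intersecting over $j$ and a countable dense family of $\psi$ gives exactly the rich tuples. Baire's theorem applies.

*Nonregular tuples.* Every finite value function of proper, lower semicontinuous convex $\psi'_j$ belongs to $\mathcal V(\mathcal C')$. Indeed, the value functions of $\psi_j'+\epsilon t^2$ decrease to it as $\epsilon\downarrow0$. For fixed $\epsilon$, replacing $\psi'_j$ by its Moreau envelopes gives regular tuples increasing to $\psi'_j+\epsilon t^2$. Their minima converge, by compactness of sublevel sets.

*Tails.* Let $e^{-F}$ be the density on $\mathcal E$ in any representation of $\mathrm P$, and let $\Psi$ be the corresponding value function. Put $L_p=-\log p$. This is the same function for all representations: each version is convex by Prékopa's theorem, the versions agree almost everywhere, and the true one is finite.

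There are $C$ and $x_0$ such that, for $0<\epsilon<1$,
$$L_p(x)\ge(1-\epsilon)\Psi(x)-C-k\log(1/\epsilon),$$
$$L_p\big((1-\epsilon)x+\epsilon x_0\big)\le(1-\epsilon)\Psi(x)+C+k\log(1/\epsilon).$$
For the first, $F$ grows at least linearly, so $e^{-\epsilon F}$ has integral $O(\epsilon^{-k})$ on every fibre. For the second, choose a ball $B_0$ in some fibre $\pi^{-1}(x_0)$ on which $F$ is bounded. Then integrate over $(1-\epsilon)e+\epsilon B_0$, where $\pi e=x$.

Taking $\epsilon=1/R$ shows that $L_p^R$ and $\Psi^R$ have the same locally uniform limits along any sequence $R\to\infty$.

Now let $\psi$ be normalized and $\epsilon>0$. By richness, $\varphi^R\to\psi+\epsilon t^2$ along some sequence. Minima of convex functions converge when the functions converge locally uniformly to a coercive limit. Hence $L_p^R\to\Psi_{\mathcal C,\psi+\epsilon t^2}$, where $\mathcal C$ is the true structure. The representation on $\mathcal C'$ exhibits the same function as a limit of finite value functions on $\mathcal C'$. Letting $\epsilon\downarrow0$ shows that $\mathcal C'$ covers $\mathcal C$.

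*Reduction.* It remains to realize, before a reduction step, every normalized value function available after it. If $D_J=0$, put $\psi_J=0$.

Otherwise write the new form as $\ell_*=\sum_{i\in I}a_i\ell_i$ with $I\subseteq J$ minimal. Put $\psi_i(t)=\psi_*(|I|a_it)/|I|$ on $I$, and $\psi_i=0$ on $J\setminus I$. By convexity, $\sum_J\psi_i(\ell_i)\ge\psi_*(\ell_*)$.

Equality is attained on every fibre of the quotient. This is because the $\ell_I$ are independent, and values on $\operatorname{span}\ell_J$ and on $\mathcal X+\operatorname{span}\ell_{J^c}$ can be prescribed freely if they agree on $D_J$. ∎

### A.3 Proof of Proposition 3.6

**Lemma A.2.** *If $\mathcal C$ is reduced, the vectors $\eta_i(r)$ are pairwise linearly independent for all $r$ outside a proper algebraic subset.*

*Proof.* The $\eta_i$ are rational in $r$. Differentiating the equations $c_i=r_it_i$ that define $T_r$ gives $\partial\eta_i/\partial r_q=t_i(z_q)\,\eta_q$. Take $r$ at which each $\eta_i$ and each $\eta_i\wedge\eta_j$ is nonzero, unless it vanishes identically.

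Let $\eta$ be either $0$ or one of the nonzero $\eta_i$, and put $J=\{i:\eta_i\in\mathbb R\eta\}$. Write $\eta_i=\lambda_i\eta$ on $J$, with $\lambda=0$ if $\eta=0$. For $q\notin J$, differentiate the identities $\eta_i=0$, respectively $\eta_i\wedge\eta_j=0$, with respect to $r_q$. This gives $t_J(z_q)\in\mathbb R\lambda$. So every $y\in\Lambda$ with $h_J=0$ has $t_J\in\mathbb R\lambda$.

Any element of $D_J$ can be written as $\sum_Jr_i\ell_i(e)\ell_i$ for some $e$, and also as $\xi\cdot\pi-\sum_{J^c}c_q\ell_q$. These data define a point of $\Lambda$ with $h_J=0$. Hence $D_J\subseteq\mathbb R\sum_Jr_i\lambda_i\ell_i$. Since $\mathcal C$ is reduced, $J$ is empty if $\eta=0$, and a singleton otherwise. ∎

Fix a box $\mathcal R=\prod_i[r_i^*-\delta,r_i^*+\delta]\subset(0,\infty)^N$ on which the $\eta_i$ are pairwise independent and $\eta_i(r)\cdot\eta_i(r^*)>0$. Fix a cube $Q\subset\mathbb R^d$ of volume one. Constants depend only on these choices and the two structures.

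For a regular tuple $\psi$, the Lagrange conditions give a unique $y(x)\in\Lambda$ over $x$ in which $c_i$ is the derivative of $\psi_i$ at $t_i$. Its $\xi$-part is $\nabla\Psi_{\mathcal C,\psi}(x)$.

Call $\gamma=(\gamma_i)$ *admissible* if each $\gamma_i$ is continuous and piecewise linear, vanishes at $0$, and has slopes in $[r_i^*-\delta,r_i^*+\delta]$. Its primitives form a normalized regular tuple, whose solution we denote by $y^\gamma$. With $\rho\in\mathcal R$ the vector of secant slopes,
$$y^\gamma(x)-y^\gamma(\tilde x)=T_\rho(x-\tilde x).$$
We record three facts.

- The maps $y^\gamma$ are uniformly Lipschitz and vanish at $0$. So $t_i^\gamma(Q)\subset(-L,L)$ for a fixed integer $L$.
- Each $t_i^\gamma$ increases at a rate bounded below in the direction $\eta_i(r^*)$. So it maps Lebesgue measure on $Q$ to a measure with density at most $C$.
- Comparing two tuples at the same $x$, again using secant slopes, gives $\|y^\gamma-y^{\tilde\gamma}\|_\infty\le C\|\gamma-\tilde\gamma\|_\infty$.

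**Step 1: Lifts.** We claim that
$$|y'|\le C(|x|+|\xi|)\quad\text{for all }y'\in\Lambda'\text{ with }\operatorname{sgn}t'=\operatorname{sgn}c'.$$
Otherwise, a sequence of such vectors with a common sign pattern converges to some $\hat y\ne0$ with $\hat x=\hat\xi=0$. Pairing $\hat y$ with one member $y'$ of the sequence, (1) gives $c'\cdot\hat t=t'\cdot\hat c=0$. All summands are nonnegative, and $\hat y_j=0$ wherever the sign is zero. So $\hat y=0$, a contradiction.

A *lift* of $\gamma$ is a $C_0$-Lipschitz map $y':Q\to\Lambda'$ such that:

- $y'$ vanishes at the centre of $Q$;
- its $(x,\xi)$-part differs from that of $y^\gamma$ by a constant;
- between any two points, the increments of $t'_j$ and $c'_j$ have nonnegative product.

For a suitable fixed $C_0$, every admissible $\gamma$ has a lift. To see this, take regular tuples on $\mathcal C'$ whose value functions converge to that of $\gamma$. Their gradients converge uniformly on $Q$ (Rockafellar, 1970, Theorem 25.7). The claim applies to the increments of their solutions. After subtracting the values at the centre, the Arzelà–Ascoli argument gives a lift.

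If admissible tuples converge uniformly to an admissible $\gamma$, then any choice of their lifts has a subsequence converging to a lift of $\gamma$.

If $T'$ is a derivative of a lift, or a limit of such derivatives, its $j$-th component has the form
$$T'_js=(\zeta_j\cdot s)\,\tau_j,\qquad \tau_j=(\alpha_j,\beta_j),\quad\alpha_j\beta_j\ge0.\tag{2}$$
Indeed, two linear forms with nonnegative product are linearly dependent.

**Step 2: An energy.** For a matrix $M$ put
$$\mathcal U(M)=|M|^2+\sum_\mu|\mu(M)|^{3/2},$$
where $|M|$ is the Frobenius norm and $\mu$ runs over all $2\times2$ minors. Define
$$\mathrm{En}(\gamma)=\inf\Big\{\int_Q\mathcal U(DY):Y=(y^\gamma,y'),\ y'\text{ a lift of }\gamma\Big\}.$$
Then $0\le\mathrm{En}\le C$.

Let $b(z,z_0)$ be $|z|^{3/2}$ minus its tangent line at $z_0$. Taylor's formula gives
$$b(z,z_0)\ge\frac{3(z-z_0)^2}{8\max(|z|,|z_0|)^{1/2}}.\tag{3}$$
Put $\Delta(M,M_0)=|M-M_0|^2+\sum_\mu b(\mu(M),\mu(M_0))$.

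If uniformly Lipschitz maps $Y_\nu$ converge uniformly to $Y$, their derivatives and the minors of these converge weak-$*$ (Ball, 1977). Therefore
$$\int_Q\mathcal U(DY_\nu)-\int_Q\mathcal U(DY)=\int_Q\Delta(DY_\nu,DY)+o(1).\tag{4}$$

**Step 3: Choosing a scale.** Let $a=\delta/K$ for a large integer $K$, and let $Z(t)=\operatorname{dist}(t,2\mathbb Z)$. Start from $\gamma_i(t)=r_i^*t$ and refine repeatedly as follows.

Suppose $\gamma_i$ has breakpoints in $\nu_0^{-1}\mathbb Z$ and slopes in $r_i^*+a\mathbb Z$. Call a cell of this grid inside $[-L,L]$ *active* if its slope is not $r_i^*\pm\delta$. For a multiple $\nu$ of $2\nu_0$, put
$$\gamma_i^\nu(t)=\gamma_i(t)+\frac a\nu Z(\nu t)\quad\text{on active cells},$$
and $\gamma_i^\nu=\gamma_i$ elsewhere. The result is admissible.

For $t$ uniform on $[-L,L]$, the successive slopes at $t$ form a symmetric random walk with steps $\pm a$, stopped at distance $\delta$. We perform $\lfloor\epsilon_0K^2\rfloor$ refinements. By Chebyshev's inequality, the inactive fraction never exceeds $\epsilon_0$. For a small fixed $\epsilon_0$, the open set
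$$\Omega=\{x\in\operatorname{int}Q:\text{ each }t_i^\gamma(x)\text{ is interior to an active cell}\}$$
therefore has volume at least $1/2$ at every stage. On $\Omega$ we have $Dy^\gamma=T_r$, where $r$ is the vector of local slopes.

At each stage choose $\nu$ with $\mathrm{En}(\gamma^\nu)\ge\liminf_{\nu'}\mathrm{En}(\gamma^{\nu'})-a^2$. Since En is bounded, at some stage
$$\liminf_\nu\mathrm{En}(\gamma^\nu)-\mathrm{En}(\gamma)\le Ca^2 .$$
Take nearly optimal lifts along a subsequence attaining this lower limit. Pass to a further subsequence on which $Y_\nu$ converges uniformly to some $Y=(y^\gamma,y')$. Since $y'$ is a lift of $\gamma$, (4) yields
$$\limsup_\nu\int_Q\Delta(DY_\nu,DY)\le Ca^2.\tag{5}$$

**Step 4: Linearization.** Fix an open ball $B\subset\mathbb R^d$ centred at $0$, so large that $\eta_i(r)\cdot B$ has length greater than $2$ for all $i$ and all $r\in\mathcal R$. Fix a compact $\Omega'\subset\Omega$ of volume at least $1/3$. Translations are continuous in $L^1$, so (5) gives
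$$\limsup_\nu\int_{\Omega'}\int_B\Delta\big(DY_\nu(x+s/\nu),DY(x)\big)\,ds\,dx\le Ca^2 .$$
Choose a large $\nu$, and a point $x\in\Omega'$ at which $M_a=DY(x)$ exists and the inner integral is at most $Ca^2$. Define $u_a$ on $B$ by
$$\nu\big(Y_\nu(x+s/\nu)-Y_\nu(x)\big)=M_as+a\,u_a(s).$$
Then
$$\int_B\Delta(M_a+aDu_a,M_a)\le Ca^2,\tag{6}$$
and in particular $\|Du_a\|_{L^2(B)}\le C$.

For $\nu$ large, $t_i^{\gamma^\nu}(x+B/\nu)$ stays in the active cell containing $t_i^\gamma(x)$. So the $\Lambda$-part of $u_a$ has zero $x$-part, and
$$h_i(u_a(s))=Z\big(\theta_i+\eta_i\cdot s+a\,t_i(u_a(s))\big)-Z(\theta_i),\qquad\theta_i=\nu t_i^{\gamma^\nu}(x).$$
This part is therefore uniformly bounded.

Let $K\to\infty$. Along a subsequence, $r$ and $\theta$ modulo $2$ converge, and $M_a\to M=(T_r,T')$. Also $u_a$ minus its mean converges weakly in $H^1(B)$ to a pair $(u,u')$ with values in $\Lambda\times\Lambda'$. The $(x,\xi)$-parts of $T_r$ and $T'$ agree, as do those of $u$ and $u'$. Moreover
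$$u(s)=\sum_iZ(\theta_i+\eta_i\cdot s)\,z_i+\text{const}.\tag{7}$$

Let $\mu$ be a minor with $\mu(M)=0$. Then $\mu(M_a)\to0$, and $\mu(M_a+aDu_a)\to0$ in $L^1$. By (3), (6) and the Cauchy–Schwarz inequality, their difference is $o(a)$ in $L^1$. That difference equals
$$a\,D\mu(M_a)[Du_a]+a^2\mu(Du_a).$$
Dividing by $a$ and passing to the weak limit gives $D\mu(M)[D(u,u')]=0$.

In other words, let $g_1,g_2$ be two scalar coordinates of $(u,u')$, and let $M_1,M_2$ be the corresponding rows of $M$. Then
$$M_1\wedge M_2=0\quad\Longrightarrow\quad\nabla g_1\wedge M_2+M_1\wedge\nabla g_2=0\ \text{ a.e. on }B.\tag{8}$$

**Step 5: The simulation.** Write $T'$ as in (2). List all the vectors $\eta_l$, together with the $\zeta_j$ for which $T'_j\ne0$.

Fix $i$. For each listed $\zeta$ not parallel to $\eta_i$, choose $v_\zeta\perp\zeta$ with $v_\zeta\cdot\eta_i\ne0$. The distribution $\prod_\zeta\partial_{v_\zeta}Z(\theta_i+\eta_i\cdot s)$ is nonzero on $B$, because $Z$ has a kink in the relevant interval. Pairing this derivative with a suitable test function gives a linear functional $\mathcal L_i$ on $H^1(B)$ such that:

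- $\mathcal L_i\,Z(\theta_i+\eta_i\cdot s)=1$;
- $\mathcal L_ig=0$ whenever $\zeta\wedge\nabla g=0$ for a listed $\zeta$ not parallel to $\eta_i$.

By (7), $\mathcal L_iu=z_i$. Put $z_i'=\mathcal L_iu'\in\Lambda'$ and define
$$\Theta\Big(T_rx+\sum_ih_iz_i\Big)=T'x+\sum_ih_iz'_i .$$
This map preserves $x$ and $\xi$. Each index $j$ falls into one of three cases.

1. *$T'_j=0$.* Apply (8) to either coordinate of $u'_j$, paired first with $t_1$ and then with $t_2$. Its gradient is parallel to both $\eta_1$ and $\eta_2$, hence zero. So $(\Theta y)_j=0$, and we put $j$ in $J_0$.

2. *$T'_j\ne0$ and $\zeta_j$ is parallel to no $\eta_i$.* Apply (8) to the pair $(t'_j,c'_j)$. It gives $\zeta_j\wedge\nabla\big(\alpha_jc'_j(u')-\beta_jt'_j(u')\big)=0$. So $(z'_i)_j\in\mathbb R\tau_j$ for every $i$, and we put $j$ in $J_0$.

3. *$T'_j\ne0$ and $\zeta_j$ is parallel to $\eta_i$.* Rescale $\tau_j$ so that $\zeta_j=\eta_i$. Apply (8) to the pairs $(t'_j,t_i)$ and $(c'_j,t_i)$. Both coordinates of $u'_j-t_i(u)\tau_j$ then have gradients parallel to $\eta_i$. So $(z'_l)_j=t_i(z_l)\tau_j$ for $l\ne i$. Hence $(\Theta y)_j-t_i\tau_j$ is a fixed vector times $h_i$, and we put $j$ in $J_i$.

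Thus $\Theta$ is a simulation at $r\in\mathcal R$. ∎

### A.4 Proof of Proposition 3.7

For $y\in\Lambda$ and $\tilde y=T_r\tilde x$, identity (1) gives
$$\xi\cdot\tilde x-\tilde\xi\cdot x=c\cdot\tilde t-\tilde c\cdot t=\sum_ih_i\,\eta_i\cdot\tilde x.\tag{9}$$
In particular, $(x,\xi)\ne0$ whenever $h$ is a coordinate unit vector.

Put $\delta_j=\det(\tau_j,\kappa_j)$. Take $y=z_i$, and compute the left side of (9) in $\Lambda'$ from $\Theta y$ and $\Theta\tilde y$. The result is $\sum_{j\in J_i}\delta_j\,\eta_i\cdot\tilde x$. Hence
$$\sum_{j\in J_i}\delta_j=1\qquad(i=1,\dots,N).\tag{10}$$

*The bound $m'\ge m$.* The space $\Lambda_0=\{y\in\Lambda:\xi=0\}$ has dimension $N$. On it $c\cdot t=0$, so $h\cdot t=-\sum r_it_i^2$. In particular, $h$ is a coordinate system on $\Lambda_0$.

Write $y'=\Theta y$. For $y\in\Lambda_0$, the vector $c'$ lies in the $m'$-dimensional space of linear relations among the $\ell'_j$. So $\mathcal K=\{y\in\Lambda_0:c'=0\}$ has dimension at least $N-m'$. Since $t$ ranges over a space of dimension $N-m$, it suffices to show that $t$ is injective on $\mathcal K$.

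Let $I$ be the set of $i\ge1$ for which some $j\in J_i$ has $\beta_j=0$ and a nonzero second coordinate of $\kappa_j$. For such $j$, the coordinate $c'_j$ is a nonzero multiple of $h_i$. Thus
$$\mathcal K\subseteq\Lambda_1=\{y\in\Lambda_0:h_I=0\}.$$
On $\Lambda_1$ we have $c'_j=0$ whenever $\beta_j=0$. Using $c'\cdot t'=0$, we obtain on $\Lambda_1$
$$0\le\Phi:=\sum_{\beta_j\ne0}\frac{\alpha_j}{\beta_j}(c'_j)^2=\sum_{\beta_j\ne0}\frac{c'_j}{\beta_j}\big(\alpha_jc'_j-\beta_jt'_j\big).$$
The bracket is zero for $j\in J_0$. For $j\in J_i$ it equals $\delta_jh_i$, and $c'_j/\beta_j$ is $t_i$ plus a multiple of $h_i$. If $i\notin I$, the omitted indices $j\in J_i$ have $\delta_j=0$. So (10) gives constants $a_i$ with
$$\Phi=\sum_{i\notin I}\big(t_ih_i+a_ih_i^2\big)=\sum_{i\notin I}a_ih_i^2-\sum_ir_it_i^2 .$$
When $h$ is the $i$-th unit vector, $i\notin I$, we have $x\ne0$ by (9), and hence $t\ne0$. As $\Phi\ge0$, it follows that $a_i>0$.

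On $\mathcal K$ we have $\Phi=0$. There, $t=0$ forces $h=0$, and so $y=0$. This proves $m'\ge m$.

*The bound $k'\ge k$.* The space $\Lambda$ is the product of $L=\{(x,t)\}$ and $L^\circ=\{(\xi,c)\}$.

- $L$ has dimension $N-m$. On it $t$ determines $x$, and the subspace $x=0$ has dimension $k$.
- $L^\circ$ has dimension $N-k$. On it $c$ determines $\xi$, and the subspace $\xi=0$ has dimension $m$.

Exchange $(x,t)$ with $(\xi,c)$ in both structures, and replace $r_i$ by $1/r_i$. This preserves (1), Definition 3.5 and the consequence of (9) used above. It exchanges the two indices. The same argument therefore gives $k'\ge k$.

*Equality.* Now $N'=N$. By (10), each $J_i$ with $i\ge1$ is a singleton and $J_0$ is empty. After relabelling, $(\Theta y)_i=g_iy_i$ with $\det g_i=1$. So $\Theta$ is bijective. Let $a_i$ and $b_i$ be the upper left and lower right entries of $g_i$.

Start from a point of $L$, with $\xi=0$ and $c=0$. Apply $\Theta$ and set $c'$ to zero. This shows that
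$$(x,t)\mapsto\big(x,(a_it_i)_i\big)\tag{11}$$
maps $L$ into $L'$. Then apply $\Theta^{-1}$ and set $c$ to zero. This shows that the diagonal map $(x,t)\mapsto(x,(a_ib_it_i)_i)$ preserves $L$.

Let $J=\{i:a_ib_i\ne1\}$. The projection $(x,t)\mapsto(0,t\,\mathbb 1_J)$ is a polynomial in that diagonal map, so it also preserves $L$. Apply it to the $(x,t)$-part of $T_rx$, and pair the result with $T_rx$ by (1). We get $\sum_Jr_i(\eta_i\cdot x)^2=0$ for all $x$. Thus $J$ is empty, and every $a_i\ne0$.

Hence (11) is injective, and it is onto because $\dim L=\dim L'$. Since $e\mapsto(\pi e,\ell(e))$ identifies $\mathcal E$ with $L$, the map (11) is an isomorphism of structures. ∎

Together with Appendices A.2 and A.3, this proves Theorem 3.3.

*Proof of Remark 3.9.* For $m=1$, the condition follows from Lemma A.2. In general it is open, so we can choose $\mathcal R$ and $Q$ such that every score satisfies $t^\gamma_{n+s}<0$ near $Q$, for all admissible $\gamma$. Replacing $\psi_{n+s}(t)$ by $\psi_{n+s}(\min(t,0))$ then leaves the value function unchanged near $Q$.

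The Baire argument of Appendix A.2 produces all these modified tuples as limits for generic nondecreasing $w_s$. Their sums are coercive because of the noise factors. Appendix A.3 uses the covering property only for admissible $\gamma$ and only near $Q$, so it applies unchanged. ∎

### A.5 Proof of Theorem 3.8

Let $\mathrm P_\nu\in\mathcal D(k,m)$ converge weakly to a law $\mathrm P$ with a density. Choose affine coordinates in which the representing density on $\mathbb R^{d+k}$ has mean zero and identity covariance. Such log-concave densities are at most $Ce^{-|e|/C}$, and at least $1/C$ on the ball of radius $1/C$, where $C$ depends only on the dimension (see Lovász and Vempala, 2007, Section 5).

The lower bound and the tightness of $(\mathrm P_\nu)$ show that the affine maps to $\mathbb R^d$ are bounded. Scale the forms to unit length, replacing any zero form by a unit form with a constant factor. Pass to a subsequence on which the maps and the forms converge.

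Subtract from each $-\log g_{\nu j}$ a supporting line at $0$. The subtracted terms add up to an affine function that supports the negative log-density at $0$. Its coefficients are therefore bounded, and we may assume they converge.

The modified factors take values in $[0,1]$ and are monotone on each side of $0$. By Helly's theorem, a subsequence converges to log-concave functions $g_j$. So the densities converge almost everywhere, and by domination in $L^1$, to
$$e^{\text{affine}}\prod_jg_j(\ell_j(e)).$$
Integrability forces the limiting forms to span. The affine term can then be absorbed into the factors. The limiting map to $\mathbb R^d$ is onto because $\mathrm P$ has a density, and a shift of origin makes it linear. Hence $\mathrm P\in\mathcal D(k,m)$.

For consistency, $\operatorname{dist}(\mathrm P_T,\mathrm P)=o(T^{-1/4})$ almost surely (Kiefer, 1961). So $(k_0,m_0)$ is eventually feasible. There are finitely many other pairs with $k+m\le k_0+m_0$. By Theorem 3.3 and closedness, $\mathrm P$ has positive distance from each corresponding set. These pairs are therefore eventually infeasible. ∎

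### A.6 Proofs of the applications

*Proof of Corollary 4.1.* The blocks remain independent under selection. If each has rank at most one, each contributes a fixed vector times a single real variable. This is a model without selection.

Conversely, suppose $\mathrm P$ is the law of $\sum_ja_jF_j$, with independent $F_j$ and $a_j\ne0$. Let $\mathcal C'$ be the corresponding structure, so that $m'=0$.

Take a sequence with $L_p^R\to\Psi=\Psi_{\mathcal C,\psi+\epsilon t^2}$, as in Appendix A.2. The function $\Psi$ grows at least quadratically. By convexity and Laplace's method, the cumulant generating function $K$ of $\mathrm P$ is finite everywhere, and $K^R\to\Psi^*$. Here $*$ denotes convex conjugation. Convergence of minima then gives $(K^R)^*\to\Psi$.

Independence gives $K(\xi)=\sum_jK_j(a_j\cdot\xi)$ with finite convex $K_j$. So $(K^R)^*$ is the value function on $\mathcal C'$ of the conjugates $(K_j^R)^*$ (Rockafellar, 1970, Theorem 16.3). It is finite because $\mathrm P$ has full support. As in Appendix A.2, $\mathcal C'$ covers $\mathcal C_0$. Propositions 3.6 and 3.7 give $m_0=0$.

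Call a structure *split* if its forms can be grouped so that the spans of the groups form a direct sum, and $\mathcal X$ projects to a space of dimension at most one in each summand. Since $m_0=0$, the structure $\mathcal C_0$ is split into singletons.

Undoing a reduction step preserves this property. If $D_J=0$, add $J$ as a new group. If $D_J=\mathbb R\ell_*$, put $J$ in the group of $\ell_*$. In both cases the sum remains direct and the projections of $\mathcal X$ do not grow.

So the original structure is split. The coordinate forms in a group are then a basis of its span, and every score involves only the noise variables of its own group. Each block thus lies in one group, and the columns of $A$ in that group have rank at most one. ∎

*Proof of Corollary 4.2.* The line through $A_{\cdot i}$ is principal in the original structure: take $e$ to be the $i$-th unit vector. We check that a reduction step keeps it principal.

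Let $\alpha\in\mathcal X+\operatorname{span}\ell_{J^c}$ vanish at $e$. Write $\alpha=\alpha_J+\alpha_{J^c}$, where the two parts are combinations of forms that vanish at $e$, taken from $J$ and $J^c$ respectively. Then $\alpha_J\in D_J$. So either $\alpha_J=0$, or it is a multiple of the new form, which then vanishes at $e$.

Hence the forms of the new structure that vanish at the image of $e$ span its annihilator. The line is therefore principal in $\mathcal C_0$, which the observed law determines by Theorem 3.3. ∎
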